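# Limits of Frame Representations for Nonlocal Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether isotropic nonlocal total variation is equivalent to a penalty on coefficient magnitudes in some basis or redundant frame, which may depend on the weights. For untruncated nonlocal means weights with a fixed square patch of $p\ge9$ pixels, the best equivalence factor for the worst $n$-pixel reference image lies between $(\log n)^{(p-1)/4-o(1)}$ and $O((\log n)^{p/4+1})$. When $K$ neighbors per pixel are kept and large patches are allowed, the factor can reach $K^{1/2-\epsilon}$, against an upper bound $O(\sqrt K\log n)$. The lower bounds use constructed images of high contrast, with patches compared over the whole image.

## 1 Introduction

Many methods for recovering an image $u\in\mathbb R^n$ from data $f=Au+\text{noise}$ minimize
$$\mu J(u)+\tfrac12\|Au-f\|^2,$$
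where $\|\cdot\|$ is the $l^2$ norm and the seminorm $J$ expresses what is known about the image in advance. One family of choices for $J$ expands $u$ in a basis or frame and penalizes the magnitudes of the coefficients, as in $l^1$ and group sparse regularization. Another family penalizes differences of pixel values. It includes total variation (TV) [14] and the nonlocal TV of Gilboa and Osher [5],
$$J_w(u)=\sum_x\Big(\sum_y w(x,y)(u_y-u_x)^2\Big)^{1/2},\tag{1}$$
where $w(x,y)$ measures the similarity of the patches at $x$ and $y$ in a reference image.

Zhang, Burger, Bresson and Osher [18] compared the two families in deconvolution and compressive sensing. They found that nonlocal TV recovers textures for which a wavelet basis performs poorly, and concluded that the functional has a sparsifying effect although no basis is selected. This raises a question. Does $J_w$ select a basis or frame implicitly, or is it a different kind of prior?

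Related functionals suggest the first answer. The quadratic version of (1) is diagonal in the eigenbasis of the graph Laplacian. Classical TV is closely tied to Haar coefficients [3]. The anisotropic version of (1), in which the inner $l^2$ norm is replaced by an $l^1$ norm, is within a factor $O(\log n)$ of an $l^1$ penalty in a suitable frame, by a theorem of Räcke [13].

In this paper we show that (1) behaves differently. Let $\chi(J_w)$ be the best factor within which $J_w$ can be represented by a penalty on coefficient magnitudes, over all bases and redundant frames. For untruncated weights and a fixed square patch of $p\ge9$ pixels, we prove
$$(\log n)^{\frac{p-1}4-o(1)}\ \le\ \sup\chi(J_w)\ \le\ C_p(\log n)^{\frac p4+1},$$
where the supremum is over all reference images with $n$ pixels and unrestricted contrast. Thus there is an implicit frame, but in the worst case each pixel of the patch costs a further quarter power of $\log n$. For $5\times5$ patches the exponent lies between $6$ and $7.25$. The penalty is of group sparse type, and a plain $l^1$ penalty can lose a factor of order $\sqrt n$.

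We also consider keeping the $K$ best neighbors and the four adjacent pixels, as in [18], but with the search extended to the whole image. Passing to the anisotropic functional gives $\chi\le C\sqrt K\log n$. We show that for some reference images and large patches no frame does substantially better: $\chi\ge K^{1/2-\epsilon}$, while $\log n$ is at most a power of $\log K$.

Section 2 defines $\chi$ and reviews earlier work. Section 3 recalls the weights and gives two simple estimates. The frame is constructed in Section 4. Section 5 proves a lower bound for a model functional, and Section 6 realizes this model by reference images.

## 2 Frames and Coefficient Penalties

### 2.1 Distortion

A *frame* is a finite family of pairs $(a_j,b_j)$ of vectors such that
$$u=\sum_j\langle a_j,u\rangle b_j\qquad\text{for all }u\in\mathbb R^n.$$
There is no restriction on redundancy or conditioning. A function $\Phi$ is *monotone* if $\Phi(c')\le\Phi(c)$ whenever $|c'_j|\le|c_j|$ for all $j$. The frame represents a seminorm $J$ with *distortion* $D$ if some monotone $\Phi$ satisfies
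$$J\Big(\sum_jc_jb_j\Big)\le\Phi(c),\qquad \Phi\big((\langle a_j,u\rangle)_j\big)\le D\,J(u)\tag{2}$$
for all $c$ and $u$. We write $\chi(J)$ for the infimum of $D$ over all frames.

For a basis, (2) says that $J$ and the penalty agree within a factor $D$. For a redundant frame, the first inequality also covers coefficients that have been modified before synthesis. Without it the question would be empty, since (1) is by definition a monotone function of pixel differences.

**Lemma 1.** *A frame represents $J$ with distortion $D$ if and only if*
$$J\Big(\sum_j\theta_j\langle a_j,u\rangle b_j\Big)\le D\,J(u)\qquad\text{for all }u\text{ and all }\theta_j\in[-1,1].\tag{3}$$

Proof: Monotonicity shows that (2) implies (3). Conversely, let $\Phi(c)$ be the maximum of $J(\sum_j\theta_jc_jb_j)$ over $\theta_j\in[-1,1]$. □

For a given $u$, any multipliers $\theta_j\in[0,1]$ can be produced by soft shrinkage with suitable thresholds. Hence, if shrinkage with arbitrary coefficient-dependent thresholds never increases $J$ by more than a factor $D'$, then $D'\ge\chi(J)/2$.

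**Lemma 2.** *Let $J_0$ and $J$ be seminorms on two spaces. Suppose that linear maps $\mathcal E,\mathcal R$ between them satisfy $\mathcal R\mathcal E=\mathrm{Id}$, $J(\mathcal Eu)\le\alpha J_0(u)$ and $J_0(\mathcal Ru)\le\beta J(u)$. Then $\chi(J_0)\le\alpha\beta\,\chi(J)$.*

Proof: If $(a_j,b_j)$ satisfies (3) for $J$, then $(\mathcal E^Ta_j,\mathcal Rb_j)$ is a frame that satisfies (3) for $J_0$ with constant $\alpha\beta D$. □

### 2.2 Unconditional Structure

Condition (3) is unconditionality, whose importance for compression and denoising was explained by Donoho [4]. For a norm, $\chi$ is the local unconditional structure constant of Gordon and Lewis [6]. Pełczyński and Wojciechowski [11] showed that $W^{1,1}$ in several variables is not isomorphic to a Banach lattice.

Spaces with large $\chi$ have been built by imposing incompatible norms on several directions of two-dimensional subspaces. This method goes back to Johnson, Lindenstrauss and Schechtman [8], and was developed by Ketonen [9], Borzyszkowski [1], and Komorowski and Tomczak-Jaegermann [10]. Our Lemma 6 and the case $d=1$ of Section 5 follow this method. That case gives only $K^{1/4}$, and the nested construction is what raises the exponent toward $1/2$.

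In imaging, Peyré [12] and Yin et al. [17] constructed bases and frames from patch graphs. We know of no earlier study of $\chi$ for the functional (1).

### 2.3 Graph Total Variation

A *graph TV* is a seminorm $T(u)=\sum_{e=\{x,y\}}c_e|u_x-u_y|$ with $c_e\ge0$.

**Theorem 1** (Räcke [13]). *Suppose that the edges with $c_e>0$ form a connected graph on $n\ge2$ vertices. There is a finitely supported distribution of rooted trees with the following properties. The leaves are the graph vertices. Each node is mapped to a vertex, each leaf to itself, and each tree edge $t$ to a path $P_t$ between the images of its ends. If $S_t$ is the set of leaves below $t$, then every graph edge $e$ satisfies*
$$\mathbb E\sum_{t:\,e\in P_t}T(1_{S_t})\le C(\log n)\,c_e .$$

Let $x_t$ and $y_t$ be the images of the lower and upper ends of $t$. Telescoping gives $u=u_{\rm root}1+\sum_t(u_{x_t}-u_{y_t})1_{S_t}$. Averaging over the trees, and bounding each difference along $P_t$, we obtain a frame with
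$$\sum_jT(b_j)\,|\langle a_j,u\rangle|\le C(\log n)\,T(u).\tag{4}$$
Disconnected graphs are treated one component at a time. In particular $\chi(T)\le C\log n$.

Routing results of this kind fail when the edges at a vertex share a capacity [7]. This is the closest graph-theoretic precedent for our lower bounds, but it concerns routings and does not exclude general frames.

## 3 Nonlocal Total Variation

### 3.1 Weights

Images are defined on a square of $n\ge2$ pixels. A patch is a square of odd side containing $p$ pixels. Let $u^0$ be a reference image, extended by zero. Given a Gaussian window $G_a>0$ on the patch and a filtering parameter $h_0$, the nonlocal means weights [2, 18] are
$$w(x,y)=e^{-\|z_x-z_y\|^2},\qquad z_x=\Big(\sqrt{G_a(t)/2}\;u^0_{x+t}/h_0\Big)_t\in\mathbb R^p.\tag{5}$$
We allow arbitrary gray values. The examples below can be rescaled to take values in $[0,1]$ by decreasing $h_0$.

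The truncated weight $w_K$ equals $w$ on a pair of distinct pixels if they are adjacent, or if one of them is among the $K$ pixels most similar to the other. It is zero on all other pairs.

For a set $Y$ of pixels, $\bar u_Y$ is the mean of $u$ on $Y$ and $\|u\|_Y$ is its $l^2$ norm on $Y$. We put
$$|\nabla u|_Y(x)=\Big(\sum_{y\in Y}w(x,y)(u_y-u_x)^2\Big)^{1/2},$$
and omit $Y$ when it is the whole image. The identity $\|u-u_x\|_Y^2=\|u-\bar u_Y\|_Y^2+|Y|(u_x-\bar u_Y)^2$ gives
$$\|u-u_x\|_Y\ge\|u-\bar u_Y\|_Y,\qquad\sum_{x\in Y}\|u-u_x\|_Y\le\sqrt2\,|Y|\,\|u-\bar u_Y\|_Y.\tag{6}$$

### 3.2 Comparison with $l^1$ Penalties

**Proposition 1.** *For $K\ge1$ and any reference image and patch size, $\chi(J_{w_K})\le C\sqrt K\log n$.*

Proof: Let $T$ be the graph TV with coefficients $\sqrt{w_K}$. Then $J_{w_K}\le2T$. Assign each retained pair to a pixel that selected it. The Cauchy–Schwarz inequality gives $T\le\sqrt{K+4}\,J_{w_K}$. Now apply (4). □

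**Proposition 2.** *Let $w\equiv1$, which is the weight of the zero reference image. If (2) holds for $J_w$ with $\Phi(c)=\sum_j\lambda_j|c_j|$, then $D\ge\sqrt{(n-1)/\pi}$.*

Proof: Let $\Pi$ be the orthogonal projection onto images of mean zero. By (6), $n\|\Pi u\|\le J_w(u)\le\sqrt2\,n\|\Pi u\|$, so $\lambda_j\ge n\|\Pi b_j\|$. Averaging the second inequality of (2) over a standard Gaussian $u$ gives
$$\sqrt{2/\pi}\sum_j\|a_j\|\,\|\Pi b_j\|\le D\sqrt{2(n-1)}.$$
The sum is at least $\sum_j\langle a_j,\Pi b_j\rangle=\operatorname{tr}\Pi=n-1$. □

## 4 A Frame for Fixed Patch Size

In this section $w$ is the untruncated weight (5), and $C$ denotes constants that depend only on $p$.

### 4.1 Cells and Distant Patches

Tile $\mathbb R^p$ by cubes of diameter one. A *cell* is the set of all pixels whose vectors $z_x$ lie in one cube, provided this set is nonempty. Let $\Delta_{QQ'}$ be the distance between the centers of the cubes of $Q$ and $Q'$. Put $R=\sqrt{8\log n}$, and call $Q,Q'$ *near* if $\Delta_{QQ'}\le R+1$. Each cell has at most $CR^p$ near cells. Let $\mathrm{far}(x)$ be the set of pixels whose cell is not near the cell of $x$. These pixels satisfy $\|z_x-z_y\|>R$.

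As in Yao's construction of geometric graphs [16], divide $\mathbb R^p\setminus\{0\}$ into at most $C$ cones, in each of which any two vectors make an angle with cosine at least $3/4$. If $\xi,\xi^*$ lie in one cone and $\|\xi^*\|\le\|\xi\|$, then
$$\|\xi-\xi^*\|^2\le\|\xi\|^2-\tfrac12\|\xi\|\,\|\xi^*\|.\tag{7}$$

**Lemma 3.** *There is a graph TV $T_0$ on the pixels such that*
$$\sum_x|\nabla u|_{\mathrm{far}(x)}(x)\le T_0(u)\le CJ_w(u),\qquad T_0(u)\le2\|u\|_\infty .$$

Proof: For each $x$, split $\mathrm{far}(x)$ into nonempty sets $Y$ according to the cone containing $z_y-z_x$. Let $y^*\in Y$ minimize $\|z_y-z_x\|$, and set
$$T_0(u)=\sum_{x,Y}\Big[\Big(\sum_{y\in Y}w(x,y)\Big)^{1/2}|u_{y^*}-u_x|+\sum_{y\in Y}\sqrt{w(x,y)}\,|u_y-u_{y^*}|\Big].$$
The lower bound is the triangle inequality.

By (7), $\sqrt{w(x,y)}\le e^{-R^2/4}\sqrt{w(y,y^*)}=n^{-2}\sqrt{w(y,y^*)}$. Thus each of the at most $n^2$ terms of the second kind is at most $n^{-2}J_w(u)$. Another use of the triangle inequality gives
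$$T_0(u)\le\sum_{x,Y}|\nabla u|_Y(x)+2J_w(u)\le CJ_w(u).$$
Finally, the coefficients of $T_0$ sum to at most $2n^2e^{-R^2/2}\le1$. □

### 4.2 Anchors

Choose a total order on the cells such that $Q\prec Q'$ implies $|Q|\le|Q'|$. We give each near pair $Q\prec Q'$ an *anchor* $Q^*$.

- If $\Delta_{QQ'}<12$, then $Q^*=Q'$.
- Otherwise consider the cells $P\succ Q$ with $\Delta_{QP}\ge12$ whose centers, seen from the center of $Q$, lie in the same cone as that of $Q'$. Let $Q^*$ be the closest of these to $Q$, with ties broken by the order.

For each $Q$, at most $C$ different anchors occur.

Put $J_{QQ'}(u)=\sum_{x\in Q}|\nabla u|_{Q'}(x)$. For $Q\ne Q'$ and $v\in\mathbb R^Q$, let $Z_{QQ'}(v)$ be the value of $J_{QQ'}+J_{Q'Q}$ at the function equal to $v$ on $Q$ and to zero on $Q'$. This is a sum of weighted $l^1$ and $l^2$ norms of $v$, so it is monotone. It satisfies
$$Z_{QQ'}(v)\le2e^{-(\Delta_{QQ'}-1)_+^2/2}\max(|Q|,|Q'|)\,\|v\|_Q .\tag{8}$$

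Let $g$ assign a number to each cell, and let $\tilde g$ be the image equal to $g_Q$ on $Q$. Define
$$V(u,g)=\sum_Q|Q|\,\|u-g_Q\|_Q,\qquad F(u,g)=V(u,g)+\sum_{Q\prec Q'\ \rm near}Z_{QQ'}(u-g_{Q^*}),$$
$$G_0(g)=\sum_{Q\prec Q'\ \rm near}Z_{QQ'}(1)\,|g_{Q'}-g_{Q^*}|,\qquad G(g)=G_0(g)+T_0(\tilde g).$$
Then $F$ is a seminorm in the pair $(u,g)$, and $G$ is a graph TV on the cells. We write $\bar u$ for the vector of cell means.

**Lemma 4.** *For all $u$ and $g$,*
$$J_w(u)\le C\big(F(u,g)+G(g)\big),\qquad F(u,\bar u)+G(\bar u)\le CR^{p/2}J_w(u).$$

Proof: Let $J^{\rm near}$ be the sum of $J_{QQ'}$ over ordered near pairs, including $Q=Q'$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$J_w\le J^{\rm near}+T_0,\qquad J^{\rm near}\le CR^{p/2}J_w.\tag{9}$$
For a near pair $Q\prec Q'$, on $Q\cup Q'$ we have
$$u-g_{Q'}=(u-g_{Q^*})1_Q+(g_{Q^*}-g_{Q'})1_Q+(u-g_{Q'})1_{Q'}.$$
Hence $J_{QQ'}(u)+J_{Q'Q}(u)$ differs from $Z_{QQ'}(u-g_{Q^*})$ by at most
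$$Z_{QQ'}(1)\,|g_{Q'}-g_{Q^*}|+Z_{Q'Q}(u-g_{Q'}).$$
By (8), the last terms sum to at most $CV(u,g)$, because $|Q|\le|Q'|$ and the centers lie on a lattice. Also $J_{QQ}(u)\le\sqrt2\,|Q|\,\|u-g_Q\|_Q$ by (6). Together with Lemma 3, this gives
$$|J^{\rm near}(u)-F(u,g)|\le G_0(g)+CV(u,g),\qquad|T_0(u)-T_0(\tilde g)|\le2V(u,g).\tag{10}$$
Since $V\le F$, the first assertion follows from (9) and (10).

For the second assertion it suffices to bound $V(u,\bar u)$ and $G_0(\bar u)$ by $CJ_w(u)$. Weights within a cell are at least $e^{-1}$, so (6) gives $V(u,\bar u)\le e^{1/2}J_w(u)$.

Consider a term of $G_0$ with $Q^*\ne Q'$. Put $\Delta=\Delta_{QQ'}$ and $\Delta'=\Delta_{Q'Q^*}$. By (7), $\Delta'^2\le\Delta^2-6\Delta$, and therefore $(\Delta'+1)^2-(\Delta-1)^2\le-2\Delta$. Moreover,
$$Z_{QQ'}(1)\le2e^{-(\Delta-1)^2/2}|Q'|\sqrt{|Q|},$$
$$\sum_{x\in Q'}|\nabla u|(x)\ge e^{-(\Delta'+1)^2/2}|Q'|\sqrt{|Q^*|}\;|\bar u_{Q'}-\bar u_{Q^*}|.$$
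Since $|Q^*|\ge|Q|$, the term is at most $2e^{-\Delta}\sum_{x\in Q'}|\nabla u|(x)$. Summing first over $Q$ and then over $Q'$ gives $G_0(\bar u)\le CJ_w(u)$. □

### 4.3 Construction of the Frame

The next lemma assigns each pixel to one anchor, or to its own cell, independently of $u$.

**Lemma 5.** *Let $Z_1,\dots,Z_k$ be monotone seminorms on $\mathbb R^Q$. There are a map $\pi:Q\to\{1,\dots,k\}$ and a graph TV $T_Q$ on $\mathbb R^k$ such that, for all $v\in\mathbb R^Q$ and $g\in\mathbb R^k$,*
$$\sum_iZ_i(g\circ\pi-g_i)\le T_Q(g)\le C_k\sum_iZ_i(v-g_i).$$

Proof: For $i\ne j$ let
$$\gamma_{ij}=\min_{S\subset Q}\big(Z_i(1_S)+Z_j(1_{Q\setminus S})\big),$$
attained at $S_{ij}$. Testing with $S=\{|v-g_i|\ge|g_i-g_j|/2\}$ gives
$$\gamma_{ij}|g_i-g_j|\le2Z_i(v-g_i)+2Z_j(v-g_j).\tag{11}$$
The sets $S_{ij}$ cut $Q$ into at most $2^{k^2}$ atoms. On an atom $Y$, let $\pi$ equal an index $j$ that maximizes $Z_j(1_Y)$. For $i\ne j$, the atom lies in $S_{ij}$ or in its complement, so
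$$Z_i(1_Y)=\min\big(Z_i(1_Y),Z_j(1_Y)\big)\le\gamma_{ij}.$$
Thus $Z_i(1_{\{\pi=j\}})\le2^{k^2}\gamma_{ij}$. Take $T_Q(g)=\sum_{i\ne j}Z_i(1_{\{\pi=j\}})|g_i-g_j|$. The first inequality is the triangle inequality, and the second follows from (11). □

**Theorem 2.** *For every reference image, the weights (5) satisfy*
$$\chi(J_w)\le C_p(\log n)^{p/4+1}.$$
*The penalty can be chosen as a sum of weighted $l^1$ and $l^2$ norms of groups of coefficients.*

Proof: For each $Q$, collect the terms of $F$ that have the same anchor, and regard $Q$ itself as the anchor of its term in $V$. The part of $F$ belonging to $Q$ then has the form in Lemma 5, with $k\le C$. We obtain a map $\pi$ from pixels to cells, and a graph TV $T=G+\sum_QT_Q$ on the cells, such that
$$F(g\circ\pi,g)+G(g)\le T(g)\le C\big(F(u,g)+G(g)\big)$$
for all $u$ and $g$. Put $Z(v)=F(v,0)$, which is monotone. Since $F$ is a seminorm, Lemma 4 yields
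$$J_w(g\circ\pi+v)\le C\big(T(g)+Z(v)\big),\qquad T(\bar u)+Z(u-\bar u\circ\pi)\le CR^{p/2}J_w(u).\tag{12}$$

Let $(a_j,b_j)$ be a frame on the cells satisfying (4) for $T$. Then
$$u=\sum_j\langle a_j,\bar u\rangle\,b_j\circ\pi+\sum_x\big(u_x-\bar u_{\pi(x)}\big)1_{\{x\}}$$
is a frame expansion on the pixels. Denote its two sets of coefficients by $c$ and $v$, and take
$$\Phi(c,v)=C\Big(\sum_jT(b_j)|c_j|+Z(v)\Big).$$
By (4) and (12), condition (2) holds with $D\le CR^{p/2}\log n$. □

## 5 A Lower Bound for All Frames

### 5.1 The Model Functional

Fix integers $d\ge1$ and $k\ge2d+2$. Put
$$q=2^k,\qquad r=q^{1/(2d+2)}\ge2,\qquad m_l=(2k)^l.$$
Let $S_0=\{0,1\}$ and $S_l=\mathbb Z_q^{2m_{l-1}}$ for $1\le l\le d$. We identify $S_l$, in any fixed way, with the binary strings of length $m_l$.

The $\mathbb Z_q$-coordinates of $S_l$ are indexed by pairs $(i,\beta)$ with $1\le i\le m_{l-1}$ and $\beta\in\{0,1\}$. For $t\in S_{l-1}$, define a direction $\nu(t)\in S_l$ by
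$$\nu(t)(i,\beta)=\begin{cases}1&\text{if bit }i\text{ of }t\text{ equals }\beta,\\0&\text{otherwise.}\end{cases}$$

Let $X=S_0\times\dots\times S_d$, with points $x=(x_0,\dots,x_d)$. A *line of level $0$* is a pair of points that differ only in $x_0$. For $l\ge1$, the *line of level $l$* through $x$ consists of the $q$ points obtained by adding multiples of $\nu(x_{l-1})$ to $x_l$. The lines of each level partition $X$.

Add one further vertex $o$, and define
$$J_0(u)=\sum_{\{x,x'\}\text{ of level }0}|u_x-u_{x'}|+\sum_{l=1}^d\sqrt q\,r^{-l}\sum_{L\text{ of level }l}\|u-\bar u_L\|_L+r^{-d}\sum_{x\in X}|u_x-u_o|.\tag{13}$$

The reason for this scaling is as follows. Suppose that $|u|\le1$ and that $u$ vanishes outside a union $\Sigma$ of lines of level $l$. Then level $l$ contributes at most $r^{-l}|\Sigma|$ to (13). An isolated unit value on a line of level $l\ge1$ costs about $\sqrt q$ times more per point. The directions $\nu$ are chosen so that moving a suitable function across one bit turns full lines into isolated points.

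### 5.2 Analysis

**Lemma 6.** *Suppose that a frame satisfies (3). Let $u_I$ be vectors and $\phi_I$ linear forms, with a common finite index set. Assume that $J(\sum_I\pm u_I)\le U$ for all choices of signs, and that $\sum_I|\phi_I(b)|\le\Lambda J(b)$ for all $b$. Then*
$$\sum_j\sum_I|\langle a_j,u_I\rangle|\,|\phi_I(b_j)|\le2DU\Lambda .$$

Proof: Take $u=\sum_I\varepsilon_Iu_I$ and $\phi=\sum_I\varepsilon'_I\phi_I$ with independent random signs. A suitable choice of $\theta_j$ in (3) gives $\sum_j|\langle a_j,u\rangle||\phi(b_j)|\le DU\Lambda$. Take expectations. Apply Khintchine's inequality $\mathbb E|\sum_I\varepsilon_It_I|\ge\|t\|/\sqrt2$ [15] to both factors, and then the Cauchy–Schwarz inequality. □

**Theorem 3.** *The functional (13) satisfies*
$$\chi(J_0)\ge\frac{q^{\,d/(2d+2)}}{152\,(2\log_2q)^{d-1}}.$$

Proof: Let $(a_j,b_j)$ satisfy (3) for $J_0$ with constant $D$. We arrange $X$ as a binary forest. Its roots are the sets $F$ on which $x_d$ is fixed. Each root is split successively by the bits of $x_{d-1}$, then by those of $x_{d-2}$, and so on down to $x_0$. The number of splitting steps is
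$$h=m_0+\dots+m_{d-1}\le2(2k)^{d-1}.$$
We write $I'$ for the sibling of a node $I$, and set
$$\phi_I^+(b)=\sum_{x\in I}(b_x-b_o),\qquad\phi_I^-(b)=\sum_{x\in I}(-1)^{x_0}(b_x-b_o).$$

*Step 1: roots.* A function $\sum_F\pm1_F$ depends only on $x_d$ on $X$, so its value under $J_0$ is at most $2r^{-d}|X|$. The first sum in (13) gives $\sum_F|\phi_F^-(b)|\le J_0(b)$. By Lemma 6,
$$\sum_j\sum_F|\langle a_j,1_F\rangle|\,|\phi_F^-(b_j)|\le4Dr^{-d}|X|.\tag{14}$$

*Step 2: siblings.* Consider the step that splits by bit $i$ of $x_{l-1}$, where $1\le l\le d$. For $\beta\in\{0,1\}$ and $\tau\in\mathbb Z_q$, let
$$\Sigma=\{x:x_l(i,\beta)=\tau\},\qquad|\Sigma|=|X|/q.$$
Let $\mathcal I$ consist of the nodes created at this step that lie in $\Sigma$ and on which the bit equals $\beta$.

A function $u=\sum_{I\in\mathcal I}\pm1_{I'}$ depends only on $x_{l-1},\dots,x_d$, so levels below $l-1$ contribute nothing to $J_0(u)$. Its support lies in $\Sigma$, which is a union of lines of each level other than $l$. On the support the bit differs from $\beta$, so $\nu(x_{l-1})(i,\beta)=0$. The support is therefore a union of lines of level $l$. It follows that
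$$J_0(u)\le\Big(\sum_{s=l-1}^dr^{-s}+r^{-d}\Big)|\Sigma|\le3r^{1-l}|X|/q .$$

On $O=\bigcup_{I\in\mathcal I}I$ we have $\nu(x_{l-1})(i,\beta)=1$. Hence each line $L$ of level $l$ meets $O$ at most once. For $x\in L$,
$$|b_x-b_o|\le\|b-\bar b_L\|_L+\frac1q\sum_{y\in L}|b_y-b_o|.$$
Summing over $x\in O$ gives, for either sign,
$$\sum_{I\in\mathcal I}|\phi_I^\pm(b)|\le\max\Big(\frac{r^l}{\sqrt q},\frac{r^d}q\Big)J_0(b)=r^{l-d-1}J_0(b).$$
Lemma 6 now gives the bound $6Dr^{-d}|X|/q$ for this family. We sum over the two signs, the $2q$ pairs $(\beta,\tau)$ and the $h$ steps:
$$\sum_j\sum_{I\text{ not a root}}|\langle a_j,1_{I'}\rangle|\,\big(|\phi_I^+(b_j)|+|\phi_I^-(b_j)|\big)\le24hDr^{-d}|X|.\tag{15}$$

*Step 3: descent to a point.* Fix $j$ and a root $F$. Put $\alpha_I=\langle a_j,1_I\rangle$ and $B_I=(\phi_I^+(b_j),\phi_I^-(b_j))$. Both are additive in $I$. For siblings $I,I'$ put
$$e=|\alpha_{I'}|\,\|B_I\|_\infty+|\alpha_I|\,\|B_{I'}\|_\infty .$$
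The product of these two summands equals $\|\alpha_IB_I\|_\infty\|\alpha_{I'}B_{I'}\|_\infty$. So one of the last two norms, say the one for $I'$, is at most $e/2$. Then
$$\|\alpha_{I\cup I'}B_{I\cup I'}-\alpha_IB_I\|_\infty\le\tfrac32e .$$
Starting from $F$, pass to such a child $I$ at every step. We reach a point $x$ with
$$\|\alpha_FB_F-\alpha_{\{x\}}B_{\{x\}}\|_\infty\le\tfrac32\sum_{I\subsetneq F}|\alpha_{I'}|\,\|B_I\|_\infty .$$
The two coordinates of $B_{\{x\}}$ have the same absolute value. Consequently
$$|\alpha_F\phi_F^+(b_j)|\le|\alpha_F\phi_F^-(b_j)|+3\sum_{I\subsetneq F}|\alpha_{I'}|\,\|B_I\|_\infty .\tag{16}$$

*Step 4: conclusion.* The frame identity gives $\sum_j\langle a_j,1_F\rangle\phi_F^+(b_j)=\phi_F^+(1_F)=|F|$. Summing (16) over $j$ and $F$, and using (14) and (15), we find
$$|X|\le(4+72h)Dr^{-d}|X|.$$
Thus $D\ge r^d/(76h)$. □

## 6 Realization by Reference Images

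Let $N=|X|+1$, so that $N\ge q^2$ and $\log N\le C_d(\log q)^d$. We write (13) as
$$J_0(u)=\sum_Hc_H\|u-\bar u_H\|_H,$$
where the *blocks* $H$ are the lines and the pairs $\{x,o\}$. Then $|H|\le q$ and $q^{-1/2}\le c_H\le q^{1/2}$. Each point of $X$ lies in $d+2$ blocks, and two blocks share at most one vertex. The last sum in (13) gives
$$\max u-\min u\le\sqrt q\,J_0(u).\tag{17}$$

**Lemma 7.** *Let $\zeta_1,\dots,\zeta_P\in\mathbb R^p$, with repetitions allowed, and let $\sigma>0$. On any square of $n\ge16pP$ pixels there are a reference image and $P$ marked pixels with the following properties. The weights between marked pixels are $e^{-\|\zeta_i-\zeta_j\|^2}$. Every weight between a marked and an unmarked pixel is at most $\sigma$.*

Proof: Place $P$ disjoint patches in the square, separated by rows and columns of zeros, and mark their centers. Fill patch $i$ with the gray values that correspond to $\zeta_i$ in (5), plus a common constant $M$. Set all other pixels to zero. The patch of an unmarked pixel contains a background pixel, so its distance from each marked patch tends to infinity with $M$. □

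### 6.1 Truncated Weights

**Theorem 4.** *For every $\epsilon>0$ there is $C_\epsilon$ with the following property. For all large $K$, there are a patch size and a reference image with $\log n\le(\log K)^{C_\epsilon}$ such that*
$$\chi(J_{w_K})\ge K^{1/2-\epsilon}.$$

Proof: Choose $d$ with $1/(2d+2)<\epsilon$, and let $q$ be the largest power of two with $dq+2\le K$. Define $w_0(x,y)=(c_H/|H|)^2$ for distinct $x,y$ in a block $H$, and $w_0=0$ otherwise. By (6) and the Cauchy–Schwarz inequality,
$$\frac{J_0}{2\sqrt{d+2}}\le J_{w_0}\le\sqrt2\,J_0 .\tag{18}$$
For the lower bound we keep only the terms of (1) with $x\ne o$.

Take the smallest patch with $p\ge N$ and the smallest square with $n\ge16pN$. Then $n=O(N^2)$. Let $w_1$ be $w_0$ with its zero entries replaced by a number $\sigma>0$ smaller than all its positive entries. For large $t$, the matrix with diagonal entries $t$ and off-diagonal entries $\frac12\log w_1(x,y)$ is positive definite. It is the Gram matrix of vectors $\zeta_x\in\mathbb R^p$ with
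$$e^{-\|\zeta_x-\zeta_y\|^2}=e^{-2t}w_1(x,y)\qquad(x\ne y).$$
Apply Lemma 7 to these vectors, with tolerance $e^{-2t}\sigma$.

Each $x\in X$ has $d(q-1)+2\le K$ neighbors for $w_0$, and these are its most similar pixels. So the truncation keeps every pair with $w_0>0$. Let $\mathcal R$ be restriction to the marked pixels, and let $\mathcal E$ be extension by the value $u_o$. Then
$$J_{w_0}(\mathcal Ru)\le e^tJ_{w_K}(u),\qquad J_{w_K}(\mathcal Eu)\le e^{-t}\big(J_{w_0}(u)+n^2\sqrt\sigma\,(\max u-\min u)\big).$$
For small $\sigma$, (17), (18) and Lemma 2 give $\chi(J_0)\le4\sqrt{d+2}\;\chi(J_{w_K})$. Theorem 3 completes the proof. □

For $d=1$, Theorem 3 and (18) give an explicit symmetric weight on $N=2q^2+1$ vertices with $\chi(J_{w_0})\ge cN^{1/8}$. For general weights, the distortion can thus be a power of the number of pixels.

### 6.2 Fixed Patch Size

**Theorem 5.** *Fix a square patch with $p\ge9$ pixels, and let $\epsilon>0$. On every sufficiently large square of $n$ pixels there is a reference image whose untruncated weights (5) satisfy*
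$$\chi(J_w)\ge(\log n)^{(p-1)/4-\epsilon}.$$

Proof: We represent each block by many copies of one point of $\mathbb R^p$, and each vertex by a connected wire of points. Fix $d$, and let $q$ be large in terms of $d$ and $p$. Put
$$\eta=N^{-2},\qquad\delta=6\sqrt{\log N},\qquad R=C_p\,\delta\,q^{1/(p-1)}.$$
Here $C_p\ge1$ is chosen so that the ball of radius $R$ in $\mathbb R^{p-1}$ contains $q$ points at mutual distance at least $4\delta$. We call the last coordinate of $\mathbb R^p$ the height.

*Step 1: wires.* Place points $\zeta_H$ at height zero along a straight line, $10R$ apart. Number the vertices $1,\dots,N$. For each block $H$, give its vertices $v$ distinct points $\xi$ of the separated set. The *leg* of $(H,v)$ starts at distance $R$ from $\zeta_H$ in the direction $(\xi,3R)$. It runs straight to $\zeta_H+(\xi,3R)$, and then vertically to the height $3R+v\delta$.

Every leg starts above height $0.9R$. Its horizontal position at height $s$ is $\zeta_H+\min(s/(3R),1)\,\xi$. These functions of $s$ are $\frac13$-Lipschitz, and any two of them differ by at least $1.2\delta$ for $s\ge0.9R$. Hence different legs are at least $0.9\delta$ apart.

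Join the tops of the legs of $v$ by paths at height $3R+v\delta$. Use straight segments, with detours along the spheres of radius $\delta$ around the vertical legs of other vertices. This is possible because these spheres are disjoint and $p-1\ge2$. The legs and paths of $v$ form its *wire*. Different wires are at least $0.9\delta$ apart.

Place points along each leg and path at unit steps of arc length from its start, and at its end. There are $O(N)$ legs and paths, each of length $O(NR)$. For large $q$ this gives at most $N^4$ points.

*Step 2: clusters.* At $\zeta_H$ place $n_H=\lceil\eta c_He^{R^2/2}\rceil$ points. Since $e^{R^2/2}\ge N^{18}$, we have
$$q\le n_H\le2\eta c_He^{R^2/2},$$
and the total number of points is at most $e^{R^2/2}$. Apart from this cluster, the only points at distance less than $3R$ from $\zeta_H$ lie on the legs of $H$, at distances $R,R+1,\dots$.

By Lemma 7, all the points can be realized as marked pixels whenever $n\ge16pe^{R^2/2}$. The weights between marked and unmarked pixels can be made arbitrarily small.

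*Step 3: extension.* Let $\mathcal Eu$ equal $u_v$ on the wire of $v$, $\bar u_H$ on the cluster of $H$, and $u_o$ on the unmarked pixels. The pairs formed by the cluster of $H$ and the leg points at distance less than $3R$ from it contribute to $J_w(\mathcal Eu)$ at most
$$2e^{-R^2/2}\big(n_H+\sqrt{n_Hq}\big)\|u-\bar u_H\|_H\le8\eta c_H\|u-\bar u_H\|_H.$$
Any other pair on which $\mathcal Eu$ takes different values lies on two different wires, or is at distance at least $3R$, or joins a marked and an unmarked pixel. The sum of $\sqrt w$ over these ordered pairs is at most $N^8N^{-14}+e^{R^2}e^{-9R^2/2}$ plus an arbitrarily small term. We may therefore assume that it is at most $N^{-3}$. By (17),
$$J_w(\mathcal Eu)\le9\eta J_0(u).$$

*Step 4: restriction.* Let $(\mathcal Ru)_v$ be the value of $u$ at one fixed point of the wire of $v$. Then $\mathcal R\mathcal E=\mathrm{Id}$. Any two points of a wire are joined by a simple path with steps of length at most one. So the values of $u$ on a wire differ by at most $e^{1/2}J_w(u)\le2J_w(u)$.

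Let $t^H\in\mathbb R^H$ list the values of $u$ at the starting points of the legs of $H$. Each pixel $x$ of the cluster of $H$ satisfies $|\nabla u|(x)\ge e^{-R^2/2}\|t^H-\overline{t^H}\|$. Summing over the clusters gives
$$\eta\sum_Hc_H\|t^H-\overline{t^H}\|\le J_w(u).$$
Replacing $t^H$ by $\mathcal Ru$ on each block, we obtain, for large $q$,
$$\eta J_0(\mathcal Ru)\le J_w(u)+2\eta\sqrt q\sum_Hc_H\,J_w(u)\le3J_w(u).$$

*Step 5: parameters.* Lemma 2 gives $\chi(J_w)\ge\chi(J_0)/27$. Also $R^2\le C_{p,d}\,q^{2/(p-1)}(\log q)^d$. We may assume $\epsilon<1$. Given $n$, let $q$ be the largest power of two below $(\log n)^{(p-1)/2-\epsilon}$. Then $n\ge16pe^{R^2/2}$ for large $n$, and Theorem 3 yields
$$\chi(J_w)\ge(\log n)^{\left(\frac{p-1}4-\frac\epsilon2\right)\frac d{d+1}-o(1)}.$$
Choosing $d$ large enough at the outset proves the theorem. □

## 7 Discussion

We have measured how closely nonlocal TV can be reproduced by a penalty on frame coefficients. For untruncated weights and a fixed patch size it is a group sparse prior, up to a power of $\log n$. The worst-case exponent is $p/4$ up to an additive constant. With large patches, there are weights for which no basis or redundant frame improves substantially on replacing the isotropic functional by the anisotropic one. In this sense the functional used in [18] can be far from every coefficient penalty, unlike its quadratic and anisotropic versions.

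The results are asymptotic and concern the worst case. The constants are too large to give information at $K=10$, and the lower bounds say nothing about typical images or a fixed search window. A gap of $5/4$ remains between the exponents in Theorems 2 and 5. We also do not know whether the frame in Theorem 2 can be replaced by an orthonormal basis.
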